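# Task Diversity Thresholds of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer learns new tasks in context only if it was pretrained on enough distinct tasks. This task diversity threshold has been computed for linear attention, but for softmax attention its location has rested on experiments and approximate theories. We determine it rigorously for a one-layer softmax transformer trained by gradient descent on $M$ random linear tasks over $K$ orthonormal features. For equally frequent features the threshold is sharp and equals $(2+o(1))\ln K$, whereas linear attention needs $(1-o(1))K$ tasks. For comparable frequencies $p_1\ge\dots\ge p_K$, a typical feature $k$ has two thresholds, $2\ln K$ and $2\max_j(p_j/p_k)^2\ln j$. With long prompts, the model memorizes below the first and generalizes in polynomial time above the second. Between them it generalizes, but only after $\exp(K^{1-o(1)})$ iterations. For strongly imbalanced frequencies, the polynomial-time threshold is the square of $\max\{j:p_j\ge jp_k\}$, up to a factor $K^{o(1)}$. Under a Zipf law with exponent $\alpha\in(0,1)$ this is $k^{2\alpha/(1+\alpha)}$. The proofs follow the competition between target and off-target attention weights, and show that a target weight which falls behind needs superpolynomial time to recover.

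## 1 Introduction

Transformers [1] can solve a task from examples in their prompt, with no change to their weights [2]. This ability is often studied by pretraining on random linear functions [3]. Raventós et al. [4] limited the pretraining set to $M$ such functions and observed a transition in $M$; see also [5]. With few tasks, the model fits them and fails on new ones. Beyond a *task diversity threshold*, it solves new tasks in context.

For linear attention, Wu et al. [6] bounded the number of pretraining tasks needed, and Lu et al. [7] found a transition at a number of tasks proportional to the dimension. For nonlinear attention, the transition has been studied through experiments, reduced models and replica calculations [8–11]. Convergence proofs for softmax attention, such as that of Huang, Cheng and Liang [12], typically use the population of all tasks, where no threshold appears. We know of no proof that locates the threshold for softmax attention from both sides. This leaves the following question:

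<p align="center"><i>How many pretraining tasks does <b>softmax</b> attention need before gradient descent finds an in-context learner?</i></p>

We answer it for the one-layer architecture and discrete features of [12]. The key idea of that work is to compare the weight that a query places on its own feature with the weights it places on other features. With infinitely many tasks, in the settings studied there, the target weight takes the lead in polynomial time. With finitely many tasks, chance correlations between labels also drive off-target weights upward. The threshold is the point where the outcome of this competition changes.

**Our Contributions.**

- For balanced features, we find the threshold with its exact constant. For uniform frequencies it is $2\ln K$, exponentially smaller than for linear attention.
- We prove that unequal frequencies create a third regime between memorization and fast generalization. There the training tasks already determine the correct attention pattern, but gradient descent (GD) needs nearly exponential time to find it. A frequency ratio of two is enough.
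- For imbalanced features, we find the exponent of the threshold. Under a Zipf law, polynomial-time training needs polynomially many tasks, although logarithmically many suffice with unlimited time and prompt length.

**Notations.** Write $[K]=\{1,\dots,K\}$, and let $e_k$ be the $k$-th coordinate vector. Asymptotics are as $K\to\infty$, uniformly over admissible parameters and iterations. The constants $c,C>0$ may change from line to line and depend only on the constants $c_0,\gamma$ below. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the pretraining tasks.

## 2 Problem Setup

### 2.1 In-Context Learning Framework

**Data Distribution.** Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal features with probabilities $p_1\ge\dots\ge p_K$. A prompt for a task $w\in\mathbb R^d$ is $(x_1,y_1,\dots,x_N,y_N,x_{\rm query})$. Its inputs are drawn independently from the features, and $y_i=\langle w,x_i\rangle$.

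**Task Distribution.** As in [4, 7], we draw $w_1,\dots,w_M\sim\mathcal N(0,I_d)$ independently, once. Pretraining uses only these tasks. Testing uses a fresh $w\sim\mathcal N(0,I_d)$.

### 2.2 One-Layer Transformer Architecture

We use the model of [12], which has a trainable key–query matrix $Q\in\mathbb R^{d\times d}$ and a value weight fixed at one:

$$\hat y=\sum_{i=1}^N\frac{\exp(x_i^\top Qx_{\rm query})}{\sum_{j=1}^N\exp(x_j^\top Qx_{\rm query})}\,y_i .$$

This depends on $x_1,\dots,x_N$ only through the proportions $\hat p_n$ of the features. We allow $N=\infty$, meaning $\hat p=p$.

### 2.3 Training Settings

Let $\widehat{\mathcal L}_k$ and $\mathcal L_k$ be the values of

$$\tfrac12\,\mathbb E\big[(\hat y-\langle w,v_k\rangle)^2\mid x_{\rm query}=v_k\big]$$

when $w$ is uniform on $\{w_1,\dots,w_M\}$ and when $w$ is fresh, respectively. Always predicting zero gives $\mathcal L_k=1/2$. We run GD on $\sum_kp_k\widehat{\mathcal L}_k$ from $Q^{(0)}=0$ with step size $\eta$. A superscript $(t)$ denotes the value after $t$ iterations.

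## 3 Main Results

We fix a query feature $k$, which may depend on $K$.

**Definition 3.1 (Imbalance Index).** Let $h_k=\max\{j:p_j\ge jp_k\}$. This is the largest $h$ such that $h$ features are each at least $h$ times as frequent as $v_k$.

**Assumption 3.1.** For a constant $c_0\in(0,1)$,

$$p_K\ge c_0/K,\qquad h_k^2p_k\le K^{-c_0},\qquad K^{20}\le N\le\infty,\qquad 0<\eta\le1 .$$

The assumption is in force throughout. We have not optimized the exponent $20$. The theorems distinguish two outcomes, fast generalization and failure to improve on the zero predictor:

$$\mathcal L_k^{(t)}\le\epsilon\quad\text{for all }\epsilon\in[K^{-3},1)\text{ and all }t\ge\frac C\eta\Big(\frac1{p_k^2}+\frac1{p_k\epsilon}\Big),\tag{G}$$

$$\mathcal L_k^{(t)}\ge\tfrac12-Cp_k .\tag{F}$$

### 3.1 Task Diversity with Balanced Features

**Theorem 3.1 (Balanced Features).** Suppose $c_0/K\le p_n\le1/(c_0K)$ for all $n$, and let $k\ge K/\ln K$. Put

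$$M_k^*=2\max_{j\in[K]}\,(p_j/p_k)^2\ln j .$$

Fix $\gamma\in(0,1)$. The following hold w.h.p.

1. **Generalization.** If $M\ge(1+\gamma)M_k^*$, then (G) holds.
2. **Failure.** If $M\le(1-\gamma)M_k^*$, then (F) holds whenever $\eta t\le\min\{\exp(K^{1-\gamma}),N^{1/4}\}$.
3. **Plateau.** If $(2+\gamma)\ln K\le M\le(1-\gamma)M_k^*$, then (F) holds and $\widehat{\mathcal L}_k^{(t)}\ge c$ whenever $\eta t\le\exp(K^{1-\gamma})$. For $N=\infty$, we nevertheless have $\mathcal L_k^{(t)}\to0$ as $t\to\infty$.
4. **Memorization.** If $M\le2(1-\gamma)\ln K$, then (F) holds whenever $\eta t\le N^{1/4}$. For $N=\infty$, (F) thus holds forever, while $\widehat{\mathcal L}_k^{(t)}\to0$.

For uniform frequencies $M_k^*=2\ln K$, and there is one sharp transition. If half of the features are twice as frequent as the others, the rarer ones have $M_k^*=(8-o(1))\ln K$. They then have a plateau between $2\ln K$ and $8\ln K$ tasks.

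The features with $k<K/\ln K$ have total probability $o(1)$, and $\mathcal L_k\le1$ always. For uniform frequencies, Markov's inequality therefore gives the same transition for the overall error $\sum_kp_k\mathcal L_k$, up to an additive $o(1)$.

**Comparison with Linear Attention.** Take $N=\infty$ and the linear predictor $\hat y=\sum_np_n(v_n^\top Qv_k)\langle w,v_n\rangle$. Let $U$ be the $M\times K$ matrix with entries $\langle w_m,v_n\rangle/\sqrt M$. GD from zero keeps the coefficient vector $(p_nv_n^\top Qv_k)_n$ in the range $V$ of $\mathrm{diag}(p)^2U^\top$. Hence, at every iteration,

$$2\sum_k\mathcal L_k\ge\sum_k\mathrm{dist}(e_k,V)^2\ge K-M .$$

With uniform frequencies, linear attention needs $(1-o(1))K$ tasks to reach error $o(1)$.

### 3.2 Task Diversity with Imbalanced Features

**Theorem 3.2 (Imbalanced Features).** Fix $\gamma\in(0,1)$. For any frequencies satisfying Assumption 3.1, the following hold w.h.p.

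1. **Generalization.** If $M\ge Ch_k^2\ln K$, then (G) holds.
2. **Failure.** If $M\le h_k^2K^{-\gamma}$, then (F) holds whenever $\eta t\le\min\{\exp(K^c),N^{1/4}\}$.
3. **Plateau.** If $(2+\gamma)\ln K\le M\le h_k^2K^{-\gamma}$, then (F) holds and $\widehat{\mathcal L}_k^{(t)}\ge c$ whenever $\eta t\le\exp(K^c)$. For $N=\infty$, we nevertheless have $\mathcal L_k^{(t)}\to0$.

For a Zipf law $p_n\propto n^{-\alpha}$ with $0<\alpha<1$, we have

$$h_k=\lfloor k^{\alpha/(1+\alpha)}\rfloor,\qquad p_K\ge(1-\alpha)/K,\qquad h_k^2p_k\le K^{-(1-\alpha)/(1+\alpha)} .$$

The theorem thus applies to every feature, and the threshold for polynomial-time learning is $k^{2\alpha/(1+\alpha)}K^{\pm o(1)}$. With a single dominant feature, as in [12], the rare features have $h_k=O(1)$ and need only $O(\ln K)$ tasks. Imbalance is costly when *many* features are much more frequent than the query.

## 4 Overview of Training Regimes

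**Definition 4.1 (Label Profiles and Attention Weights).** Let $z_n=(\langle w_m,v_n\rangle)_{m\in[M]}$. These are independent $\mathcal N(0,I_M)$ vectors. The columns of $U$ are $u_n=z_n/\sqrt M$, and we put $R=\max\{1,\max_n\|u_n\|\}$. Define

$$\theta_n=v_n^\top Qv_k,\qquad s_n=e^{-\theta_n},\qquad Z=\sum_np_ne^{\theta_n},\qquad a_n=\frac{p_ne^{\theta_n}}Z,\qquad \hat a_n=\frac{\hat p_ne^{\theta_n}}{\sum_j\hat p_je^{\theta_j}} .$$

Here $\theta_k$ is the target weight, and the other $\theta_n$ are the off-target weights. They are called $A_k$ and $B_{k,n}$ in [12]. The next lemma extends the gradient formulas of that paper, which correspond to $U^\top U=I$.

**Lemma 4.1.** Let $g_n(a)=\langle u_n-Ua,\,u_k-Ua\rangle$. Then

$$\widehat{\mathcal L}_k=\tfrac12\mathbb E\|u_k-U\hat a\|^2,\qquad\mathcal L_k=\tfrac12\mathbb E\|e_k-\hat a\|^2,\qquad\Delta_n:=\theta_n^{(t+1)}-\theta_n^{(t)}=\eta p_k\,\mathbb E[\hat a_ng_n(\hat a)] .$$

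Consequently $\theta_k$ is nondecreasing, $\sum_n\theta_n=0$, and $Z\ge c_0$. If $20R^2p_k\le1$, then $\widehat{\mathcal L}_k^{(t)}$ is nonincreasing.

The rest of this section is informal. Full proofs are in the appendices.

### 4.1 Fast Generalization

Since $s_na_n=p_n/Z$, the reciprocal weights stay close to the form

$$s_n\approx1-p_n(\langle\lambda,u_n\rangle-b),\tag{1}$$

with one vector $\lambda$ and one scalar $b$ shared by all features. Feature $n$ captures attention as $s_n$ approaches zero.

In the balanced case, $\lambda$ initially moves along $u_k$. The target then approaches zero at a speed proportional to $p_k$. The fastest of the first $j$ features has speed at least about $p_j\sqrt{2\ln j/M}$. Comparing these speeds gives $M_k^*$.

In the imbalanced case, a frequent feature may arrive before the target. It then takes an attention share of only about $M^{-1/2}$, which is its correlation with the target. About $\sqrt M$ such features are needed to use up all the attention, and each must be about $\sqrt M$ times as frequent as $v_k$. This gives $M\approx h_k^2$.

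### 4.2 Memorization and the Plateau

Every $s_n$ is positive, so (1) limits the size of $\lambda$. Below $2\ln K$ tasks, this keeps $s_k$ away from zero in the balanced case.

In the plateau regime, $s_k$ can become small, but only if $b$ is large. A large $b$ makes almost all weights negative. Since the weights sum to zero, a few of them must then be polynomially large. This makes $Z$ exponentially large, and the target weight moves at a speed proportional to $1/Z$.

## 5 Additional Related Work

**Task Diversity.** The analysis of linear attention in [7] has been extended to nonlinear targets [13]. Nguyen and Reddy [8] explain the transition by a race between a memorizing circuit and an attention circuit, and related accounts appear in [9, 10]. Our competition takes place inside one attention head. Le et al. [14] study a two-parameter softmax head trained on decision stumps, and Vural et al. [15] study factual recall with non-orthogonal embeddings. Chan et al. [16] found that skewed class frequencies can help in-context learning compete with in-weight learning. Our result concerns a different effect, the skew of input tokens under a fixed pool of tasks.

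**Training Dynamics of Softmax Models.** Conservation of the sum of logits is standard in policy gradient theory [17]. Exponential lower bounds are known there for specially constructed Markov decision processes [18]. Representation (1) is in the spirit of the correspondence between reparametrized gradient descent and mirror descent [19]. Other recent analyses of softmax gradient flows include [20, 21].

**Random Polytopes.** The value $2\ln K$ is the known dimension at which a typical point among $K$ Gaussian points becomes a vertex of their convex hull; see Donoho and Tanner [22]. That fact says when the correct attention pattern is the only one that fits the training tasks. Our theorems say whether GD reaches it, and how long this takes.

## 6 Conclusions

We located the task diversity threshold of a one-layer softmax transformer, with the exact constant for balanced features and the exact exponent for imbalanced ones. Unequal frequencies separate the number of tasks that determines the in-context solution from the number that lets GD find it quickly.

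The results assume orthonormal features, a fixed value weight, polynomially long prompts and exact expectations over prompts. They do not cover the deep models with Gaussian inputs of [4], whose observed threshold grows roughly linearly with the dimension. For finite $N$, we also leave open what happens in the memorization regime after time $N^{1/4}/\eta$.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.

[3] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.

[4] A. Raventós, M. Paul, F. Chen, S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. NeurIPS, 2023.

[5] L. Kirsch, J. Harrison, J. Sohl-Dickstein, L. Metz. General-purpose in-context learning by meta-learning transformers. arXiv:2212.04458.

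[6] J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu, P. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024.

[7] Y. M. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. arXiv:2405.11751.

[8] A. Nguyen, G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104.

[9] C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151.

[10] F. Cagnetta, C. L. Christensen. In-context learning before specialisation: theory of learning in a solvable topic model. arXiv:2610.21901.

[11] H. Gu, Y. Xu, L. Zdeborová. In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712.

[12] Y. Huang, Y. Cheng, Y. Liang. In-context convergence of transformers. arXiv:2310.05249.

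[13] M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761.

[14] H. H. Le, J. Lok, A. Nitanda, Y. S. Tan. Learning decision-stump thresholds in context: dynamics of softmax attention. arXiv:2610.07074.

[15] N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923.

[16] S. Chan et al. Data distributional properties drive emergent in-context learning in transformers. NeurIPS, 2022.

[17] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

[18] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[19] Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. arXiv:2207.04036.

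[20] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

[21] A. Benhaim, F. Bach, F. Kunstner. The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.

[22] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 2009.

[23] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[24] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.

# Appendices

## A Preliminaries

Throughout, $K$ is sufficiently large. We write $g_n$ for $g_n(a)$ and omit the iteration index when it is clear.

### A.1 Gradient Computations

*Proof of Lemma 4.1.* For the query $v_k$, we have $\hat y=\sum_n\hat a_n\langle w,v_n\rangle$. Averaging the squared error over $w$ gives both loss formulas.

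The matrices $v_nv_k^\top$ are orthonormal, and only $\widehat{\mathcal L}_k$ depends on $\theta$. So $\theta$ follows GD on $\widehat{\mathcal L}_k$ with step size $\eta p_k$. The update follows from $\partial(U\hat a)/\partial\theta_n=\hat a_n(u_n-U\hat a)$.

Since $g_k(\hat a)\ge0$, the weight $\theta_k$ is nondecreasing. Since $\sum_n\hat a_ng_n(\hat a)=0$, the weights sum to zero. Jensen's inequality then gives $Z\ge p_K\sum_ne^{\theta_n}\ge c_0$.

Along any unit direction, the first two derivatives of $U\hat a$ have norms at most $2R$ and $8R$. Also $\|u_k-U\hat a\|\le2R$. Thus $\widehat{\mathcal L}_k$ is $20R^2$-smooth, and the descent lemma gives the last claim. ∎

For $A\subset[K]$, put $Y_A=\sum_{n\in A}p_ne^{\theta_n}$, and let $Y=Y_{[K]\setminus\{k\}}$. Define the off-target distribution by $\pi_k=0$ and $\pi_n=p_ne^{\theta_n}/Y$ for $n\ne k$. With $\bar u=U\pi$, we have $Ua=a_ku_k+(1-a_k)\bar u$. Hence

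$$g_k=(1-a_k)^2\|u_k-\bar u\|^2,\qquad g_n=(1-a_k)\big(\langle u_n-\bar u,u_k-\bar u\rangle-a_k\|u_k-\bar u\|^2\big).\tag{2}$$

### A.2 Probabilistic Lemmas for Tasks

Let $\Psi$ be the standard Gaussian upper tail. For $n\ne k$, let $\chi_n=\langle z_n,z_k\rangle/\|z_k\|$. These are independent standard Gaussians.

**Lemma A.1.** The following hold w.h.p.

(a) $R\le1+2\sqrt{\ln K/M}$ and $\|U\|_{\rm op}\le1+2\sqrt{K/M}$.

(b) If $M\ge\ln K$, then $|\langle u_i,u_j\rangle-\mathbf 1\{i=j\}|\le C\sqrt{\ln K/M}$ for all $i,j$.

(c) If $M\ge(2+\gamma)\ln K$, then $\|u_k\|=1+o(1)$ and $\max_{n\ne k}\langle u_n,u_k\rangle\le1-c$. In this case, for every $Q$,

$$g_k\ge c(1-a_k)^2\qquad\text{and}\qquad\mathcal L_k\le C\widehat{\mathcal L}_k .\tag{3}$$

*Proof.* Parts (a) and (b) and the estimate of $\|u_k\|$ follow from standard Gaussian norm bounds, Bernstein's inequality and union bounds [23].

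Since $K\Psi(\sqrt{2\ln K})=o(1)$, w.h.p. all $\chi_n\le\sqrt{2\ln K}$. Then $\langle u_n,u_k\rangle=\|u_k\|\chi_n/\sqrt M\le1-c$. Projecting on $u_k$ shows that $\|u_k-Ua'\|\ge c(1-a'_k)$ for every probability vector $a'$. As $\|e_k-a'\|^2\le2(1-a'_k)^2$, this gives (3). ∎

We work on these events from now on. In particular, $R^2=O(\ln K)$ and $|\Delta_n|\le4R^2p_k=o(1)$.

**Lemma A.2.** Let $M\le\ln^2K$. W.h.p., for all unit vectors $\omega$, all $j\in[K]$ and all $\xi\in\mathbb R$,

$$\tfrac12j\Psi(\xi)-\ln^4K\le\#\{n\le j:\langle\omega,z_n\rangle\ge\xi\}\le2j\Psi(\xi)+\ln^4K .$$

*Proof.* Fix $j$. Let $X$ be the number of the first $j$ points in a half-space. Half-spaces have VC dimension $M+1$. The Vapnik–Chervonenkis relative deviation bounds [24, Theorem 5.1] state that, with probability at least $1-2K^{-2}$, every half-space satisfies

$$\mathbb EX-X\le2\sqrt{B\,\mathbb EX},\qquad X-\mathbb EX\le2\sqrt{BX},$$

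where $B=(M+1)\ln(2j+1)+\ln(4K^2)=O(\ln^3K)$. Apply $2\sqrt{Bx}\le x/2+2B$ and take a union bound over $j$. ∎

### A.3 Dynamics of the Reciprocal Weights

Let $\delta=N^{-1/4}\le K^{-5}$, and define

$$\sigma_t=\frac{\eta p_k}{Z^{(t)}},\qquad\tau_t=\sum_{i<t}\sigma_i,\qquad\lambda_t=\sum_{i<t}\sigma_i(u_k-Ua^{(i)}),\qquad b_t=\sum_{i<t}\sigma_i\langle Ua^{(i)},u_k-Ua^{(i)}\rangle .$$

Call $t$ **regular** if $\eta t\le\exp(N^{1/5})$ and $\delta\tau_t\le1$. Iterations before a regular one are regular. Since $\tau_t\le\eta t$, every $t$ with $\eta t\le N^{1/4}$ is regular.

Let $\mathcal E$ be the event that $|\hat p_n/p_n-1|\le N^{-1/3}$ for all $n$. On $\mathcal E$, we have $|\hat a_n/a_n-1|\le3N^{-1/3}$. By the Chernoff bound and $K\le N^{1/20}$,

$$\mathbb P(\mathcal E^c)\le2K\exp(-N^{1/3}p_K/3)\le\exp(-N^{0.27}).$$

**Lemma A.3.** If $\eta t\le\exp(N^{1/5})$, then for every $n$,

$$s_n\le1+\eta t,\qquad|\Delta_n-\eta p_ka_ng_n|\le\eta p_ka_n\delta .\tag{4}$$

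If $t$ is regular, then $p_k\sum_{i<t}\sigma_ig_k^{(i)}\le6$, and for every $n$,

$$s_n=1-p_n\big(G_n+O(\ln K)\big),\qquad G_n:=\sum_{i<t}\sigma_ig_n^{(i)}=\langle\lambda_t,u_n\rangle-b_t .\tag{5}$$

*Proof.* We prove (4) by induction. Suppose its first inequality holds at $t$. The second is exact for $N=\infty$, so let $N$ be finite. The weights are at least $-\ln(1+\eta t)$ and sum to zero. Hence

$$a_n\ge p_K(1+\eta t)^{-K}\ge\exp(-2N^{1/4}).$$

The difference $|\hat a_ng_n(\hat a)-a_ng_n|$ is at most $24R^2N^{-1/3}a_n$ on $\mathcal E$, and at most $8R^2$ otherwise. Its expectation is therefore at most $\delta a_n$, which proves the second inequality. Since $s_na_n=p_n/Z$, it follows that

$$s_n|\Delta_n|\le5R^2p_n\sigma_t .\tag{6}$$

So $s_n$ grows by at most $2s_n|\Delta_n|\le\eta$ in one step, which completes the induction.

Next use $|e^{-\Delta}-1+\Delta|\le\Delta^2$ and $g_n^2\le4R^2g_k$. Together with (4), they give

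$$s_n^{(t+1)}-s_n^{(t)}=-\sigma_tp_n(g_n+\zeta_n),\qquad|\zeta_n|\le\delta+p_k(|g_n|+\delta)^2\le2\delta+8R^2p_kg_k .$$

For $n=k$, we have $g_k+\zeta_k\ge g_k/2-2\delta$. Summing and using $s_k>0$ yields $p_k\sum_{i<t}\sigma_ig_k^{(i)}\le2+4\delta\tau_t\le6$. Therefore $\sum_{i<t}\sigma_i|\zeta_n^{(i)}|\le2+48R^2$ for every $n$, which proves (5). ∎

### A.4 From Attention Weights to Prediction Error

We have $a_k=p_k/(s_kZ)$ and $\mathcal L_k\ge\frac12-\mathbb E\hat a_k\ge\frac12-2a_k-\mathbb P(\mathcal E^c)$. Thus

$$s_k\ge c\quad\Longrightarrow\quad a_k=O(p_k)\text{ and (F) holds.}\tag{7}$$

**Lemma A.4 (Barrier).** Let $\varsigma\in(0,1/2]$ be a constant, and let $D\le K$. Suppose that $\max_n\theta_n\ge D$ at every regular iteration with $s_k\in[\varsigma/2,\varsigma]$. Then (F) holds at every regular $t$ with $\eta t\le e^D/K$. If $M\ge(2+\gamma)\ln K$, every $t$ with $\eta t\le e^D/K$ is regular.

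*Proof.* The sequence $s_k$ is nonincreasing. By (6), a step from a regular iteration lowers it by at most $o(1)\,\eta/Z$. So it first enters $(0,\varsigma]$ at a value $\varsigma-o(1)$. While it lies in $[\varsigma/2,\varsigma]$, we have $Z\ge c_0e^D/K$. Its further decrease up to a regular time with $\eta t\le e^D/K$ is then $o(1)$. Hence it stays above $\varsigma/2$, and (7) applies.

For the last claim, suppose $t$ is regular and $\eta(t+1)\le e^D/K$. By (7) and (3), $g_k\ge c$ up to time $t$. Lemma A.3 then gives $\tau_{t+1}\le C/p_k+1\le1/\delta$. Also $e^D\le\exp(N^{1/5})$. So $t+1$ is regular, and the claim follows by induction. ∎

For the upper bounds, fix $\epsilon\in[K^{-7/2},1)$. Let $T$ be the first iteration with $(1-a_k)^2\le\epsilon$. Call $t$ **early** if $t<T$ and $\eta t\le K^5$. Early iterations are regular.

**Lemma A.5 (Convergence).** Let $M\ge(2+\gamma)\ln K$.

(a) At an early iteration with $Y=O(1)$, we have $\max_n\theta_n=O(\ln K)$. Moreover, $Y_A\ge c_0/2$ for every set $A$ that omits $O(\sqrt K)$ indices.

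(b) If $Y=O(1)$ at all early iterations, uniformly in $\epsilon$, then (G) holds.

*Proof.* (a) Every $n$ satisfies $p_ne^{\theta_n}\le Z\le Y/\sqrt\epsilon$, which bounds $\theta_n$. Since the weights sum to zero, $\sum_{n\in A}\theta_n\ge-o(K)$. Jensen's inequality gives $Y_A\ge p_K|A|e^{-o(1)}\ge c_0/2$.

(b) Put $\nu=p_ke^{\theta_k}$, so that $a_k=\nu/(\nu+Y)$. At early iterations, $Y=\Theta(1)$ and $g_k\ge c\epsilon\ge2\delta$. By (3) and (4),

$$\Delta_k\ge c\eta p_ka_k(1-a_k)^2\ge c\eta p_k\frac{\nu}{(1+\nu)^3}.\tag{8}$$

Each such step increases $\nu^2-1/\nu$ by at least $\Delta_k(1+\nu^3)/(2\nu)\ge c\eta p_k$. At early iterations this quantity lies in $[-1/p_k,\,C/\epsilon]$. So every early $t$ satisfies

$$\eta t\le C\big(p_k^{-2}+(p_k\epsilon)^{-1}\big)=o(K^5).$$

Hence $T$ is finite and obeys the same bound.

At time $T$, we have $\widehat{\mathcal L}_k\le2R^2\,\mathbb E(1-\hat a_k)^2\le C\epsilon$, because $1-\hat a_k\le2(1-a_k)$ on $\mathcal E$. The training error is nonincreasing, so (3) gives $\mathcal L_k^{(t)}\le C\epsilon$ for all $t\ge T$. Rescaling $\epsilon$ by a constant proves (G). ∎

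**Lemma A.6 (Long-Time Limit).** If $N=\infty$, then $\widehat{\mathcal L}_k^{(t)}\to0$. If also $M\ge(2+\gamma)\ln K$, then $\mathcal L_k^{(t)}\to0$.

*Proof.* Every iteration is regular, and $g_k=2\widehat{\mathcal L}_k$ is nonincreasing. Suppose its limit is positive. Then $\sum_t\sigma_t<\infty$ by Lemma A.3, so (6) bounds every $s_n$ from above. The weights are thus bounded below. They sum to zero, so they are also bounded above. Then $Z$ is bounded, which contradicts $\sum_t\sigma_t<\infty$. The second claim follows from (3). ∎

## B Analysis for the Balanced Case

### B.1 Roadmap of the Proof

We assume the hypotheses of Theorem 3.1. They imply $(2-o(1))\ln K\le M_k^*=O(\ln K)$. Above the threshold, we bound the off-target weights and apply Lemma A.5. Below it, we combine (5) with Lemma A.2 to verify the barrier condition.

### B.2 Above the Threshold: Growth of the Target Weight

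Let $M\ge(1+\gamma)M_k^*$, so that Lemma A.1(c) applies.

**Lemma B.1.** There is a constant $c_1\in(0,1/3)$ such that, w.h.p., $p_n\langle u_n,u_k\rangle\le(1-3c_1)p_k$ for all $n\ne k$.

*Proof.* Let $\Gamma=p_k\sqrt{M_k^*}=\max_jp_j\sqrt{2\ln j}$. Taking $j=n$ and $j=K$ shows that $\Gamma^2/(2p_n^2)\ge\max\{\ln n,\,c_0^4\ln K\}$. Hence

$$\sum_{n\ne k}\mathbb P\big(p_n\chi_n>\sqrt{1+\gamma/2}\;\Gamma\big)\le\sum_nn^{-1}K^{-\gamma c_0^4/2}=o(1).$$

Outside these events, $p_n\langle u_n,u_k\rangle\le(1+o(1))\,p_k\sqrt{(1+\gamma/2)/(1+\gamma)}$. ∎

**Induction Hypothesis B.1.** For all $n\ne k$, we have $s_n\ge c_1$.

**Lemma B.2.** Induction Hypothesis B.1 holds at every early iteration.

*Proof.* It holds initially. Let $t$ be early, and suppose it holds before $t$. At those earlier iterations, $Y\le1/c_1$, and $Y\ge c_0/2$ by Lemma A.5(a). Thus $\pi_n=O(1/K)$, and

$$\|\bar u\|\le\|U\|_{\rm op}\|\pi\|=O(K^{-1/2}+M^{-1/2})=o(1).$$

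By (2), $g_k=(1+o(1))(1-a_k)^2$. For $n\ne k$, it also gives $g_n=(1-a_k)(r_n-a_k)$, where $r_n=\langle u_n,u_k\rangle+o(1)\le1$. Since $r_n-a_k\le\max\{r_n,0\}(1-a_k)$, Lemma B.1 yields

$$p_ng_n\le(1-2c_1)\,p_kg_k .$$

Sum this with weights $\sigma_i$ and apply (5). At time $t$, we obtain $1-s_n\le(1-2c_1)(1-s_k)+o(1)\le1-c_1$. ∎

### B.3 Below the Threshold: Obstruction by Off-Target Weights

**Lemma B.3.** W.h.p., the following hold at every regular iteration.

(a) If $M\le2(1-\gamma)\ln K$, then $s_k\ge\gamma/5$.

(b) If $M\le(1-\gamma)M_k^*$ and $s_k\le\gamma/8$, then $\max_n\theta_n\ge K^{1-\gamma/2}$.

*Proof.* In both cases $M=O(\ln K)$, so Lemma A.2 applies. W.h.p. we also have $\|z_k\|\le\sqrt M+\ln^{1/4}K$ and $\|\sum_np_nz_n\|=o(1)$. The latter holds because its second moment is $M\sum_np_n^2=O(\ln K/K)$.

Write $\lambda_t=\|\lambda_t\|\omega$ with $\omega$ a unit vector. Set $\iota=\min\{\gamma/20,c_0^4\}$, $\Lambda=\sqrt{2\ln K}$, and

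$$q_n=Kp_n,\quad X_n=\frac{\langle\omega,z_n\rangle}\Lambda,\quad\ell=\frac{\Lambda\|\lambda_t\|}{K\sqrt M},\quad\beta=\frac{b_t}K,\quad\phi_j=\sqrt{\frac{\ln j}{\ln K}} .$$

Then $q_n\in[c_0,1/c_0]$, and (5) becomes

$$s_n/q_n=1/q_n+\beta-\ell X_n+o(1).\tag{9}$$

*Step 1: positivity bounds $\ell$.* Let $j\ge K^\iota$. Then $j\Psi((1-\iota)\sqrt{2\ln j})\ge K^c$, so Lemma A.2 gives an $n\le j$ with $X_n\ge(1-\iota)\phi_j$. Since $s_n>0$ and $q_n\ge q_j$,

$$(1-\iota)\,\ell\phi_j\le1/q_j+\beta+o(1)\qquad\text{for all }j\ge K^\iota .\tag{10}$$

*Step 2: we may take $\beta\ge0$.* As $\prod_ns_n=1$, the average of the $s_n$ is at least one. By (9), this gives $\beta\ge-o(1)(1+\ell)$. If $\beta<0$, then (10) with $j=K$ gives $\ell=O(1)$, and so $\beta=o(1)$. In that case we replace $\beta$ by zero and absorb the change into the error terms.

*Step 3: the target.* Suppose $j\ge K^\iota$ satisfies

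$$\sqrt M/\Lambda\le(1-\gamma/3)\,\phi_jq_j/q_k .\tag{11}$$

We have $X_k\le\sqrt M/\Lambda+o(1)$. By (10) and the choice of $\iota$, it follows that $q_k\ell X_k\le(1-\gamma/4)(1+q_j\beta)+o(1)$. Then (9) gives

$$s_k\ge\gamma/4-(q_j-q_k)\beta-o(1).\tag{12}$$

In case (a), $j=k$ satisfies (11), because $\phi_k=1-o(1)$. This proves (a).

In case (b), take the $j$ that attains the maximum in $M_k^*$. It satisfies (11). Also $q_j\phi_j\ge q_K$, so $\phi_j\ge c_0^2$ and $j\ge K^\iota$. Now (12) and $s_k\le\gamma/8$ force $\beta\ge c$.

*Step 4: most weights are negative.* Since $\beta\ge c$, (10) with $j=K$ gives $\ell\le C_1\beta$ for a constant $C_1$. By Lemma A.2, all but $K^{1-c}$ indices have $X_n\le1/(2C_1)$. For these indices, (9) gives $\ln s_n\ge c$.

*Step 5: few weights are large.* Suppose $s_n<\iota$ and $n\ge K^\iota$. By (9) and then (10),

$$\ell X_n\ge(1-\iota)/q_n+\beta-o(1)\ge(1-3\iota)\,\ell\phi_n .$$

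The middle expression is positive, so $\ell>0$ and $X_n\ge(1-3\iota)\phi_n$. By Lemma A.2, each block $2^i\le n<2^{i+1}$ contains at most

$$2^{i+2}\,2^{-i(1-3\iota)^2}+\ln^4K\le4K^{6\iota}+\ln^4K$$

such indices. In total, at most $K^{7\iota}$ indices have $s_n<\iota$.

Combining Steps 4 and 5,

$$0=\sum_n\ln s_n\ge cK-K^{1-c}\ln(1/\iota)-K^{7\iota}\max_n\theta_n .$$

Hence $\max_n\theta_n\ge cK^{1-7\iota}\ge K^{1-\gamma/2}$. ∎

### B.4 Proof of Theorem 3.1

Lemma B.2 gives $Y\le1/c_1$ at early iterations, so Lemma A.5 proves part 1.

Lemma B.3(b) verifies the hypothesis of Lemma A.4 with $\varsigma=\gamma/8$ and $D=K^{1-\gamma/2}$. As $e^D/K\ge\exp(K^{1-\gamma})$, this proves (F) in parts 2 and 3. The lower bound on the training error in part 3 follows from (3).

Lemma B.3(a) and (7) prove (F) in part 4. The limits for $N=\infty$ follow from Lemma A.6. ∎

## C Analysis for the Imbalanced Case

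### C.1 Roadmap of the Proof

Write $h=h_k$. Assumption 3.1 gives $h=O(\sqrt K)$ and $h^2p_k\ln K=o(1)$. Above the threshold, individual frequent features may outrun the target, so we control their total mass. This uses the suppression of dominant features identified in [12]. Below the threshold, we again verify the barrier condition.

### C.2 Above the Threshold: Suppression of Frequent Features

Let $\kappa>0$ be a small constant depending only on $c_0$, and put $\mu=\kappa/h$. Take $M\ge Ch^2\ln K$, with $C$ so large that the error in Lemma A.1(b) is at most $\mu$. Then

$$|\langle Uf,Uf'\rangle-\langle f,f'\rangle|\le4\mu\qquad\text{whenever }\|f\|_1,\|f'\|_1\le2 .\tag{13}$$

In particular, $\|u_k-\bar u\|^2\ge1/2$. The constants $C$ in the next proof do not depend on $\kappa$.

Let $H=[h]\setminus\{k\}$ and $J=[K]\setminus([h]\cup\{k\})$. By the definition of $h$, every $n\in J$ has $p_n\le2hp_k$.

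**Induction Hypothesis C.1.**

(a) $Y_H\le2$.

(b) $s_n\ge1/2$ for all $n\in J$.

**Lemma C.1.** Induction Hypothesis C.1 holds at every early iteration.

*Proof.* It holds initially. Let $t$ be early, and suppose it holds before $t$. At those earlier iterations, Lemma A.5(a) gives

$$c_0/2\le Y_J\le2,\qquad Y\le4,\qquad\max_{n\in J}\pi_n\le Chp_k\le\mu .$$

*Part (a).* Consider the step from $t-1$ to $t$. If $Y_H<1$, the claim follows from $|\Delta_n|=o(1)$. Otherwise $\psi:=Y_H/Y$ lies in $[1/3,\,1-c_0/8]$. For $n\ne k$, (2) and (13) give

$$g_n\le(1-a_k)\big(\|\pi\|^2-\pi_n+4\mu\big),\qquad|g_n|\le C(1-a_k).$$

Also $p_k=o(\mu)$ and $\delta=o(\mu)(1-a_k)$. So (4) implies

$$e^{\Delta_n}-1\le\Delta_n+\Delta_n^2\le\eta p_k(1-a_k)^2\,\pi_n\big(\|\pi\|^2-\pi_n+5\mu\big).$$

Let $S=\sum_{n\in H}\pi_n^2$, so that $\|\pi\|^2\le S+\mu$. By Cauchy–Schwarz, $\sum_{n\in H}\pi_n^3\ge S^2/\psi$ and $S\ge\psi^2/h$. The change in $Y_H$ equals $Y\sum_{n\in H}\pi_n(e^{\Delta_n}-1)$. It is therefore at most a positive multiple of

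$$S(S+6\mu)-\frac{S^2}\psi\le S\Big(6\mu-\frac{\psi(1-\psi)}h\Big).$$

This is nonpositive when $\kappa\le c_0/144$.

*Part (b).* For $n,n'\in J$, (2) and (13) give $|g_n-g_{n'}|\le5\mu(1-a_k)$. By the first inequality in (8),

$$\sigma_i(1-a_k)=\frac{\eta p_k(1-a_k)^2}Y\le\frac{C\Delta_k}{a_k}\le C\Delta_k\Big(1+\frac{4s_k}{p_k}\Big).$$

We have $\sum_{i<t}\Delta_k^{(i)}=O(\ln K)$ by Lemma A.5(a). Also $\sum_{i<t}s_k^{(i)}\Delta_k^{(i)}\le2$, since each term is at most twice the decrease of $s_k$. Consequently,

$$|G_n-G_{n'}|\le C\mu/p_k\qquad\text{for }n,n'\in J .$$

Next, the weights sum to zero, and $s_n\le1+K^5$ by (4). Thus, at time $t$,

$$\sum_{n\in J}(s_n-1)\ge\sum_{n\in J}\ln s_n=-\sum_{n\notin J}\ln s_n\ge-Ch\ln K .$$

Since $\sum_{n\in J}p_n\ge c_0/2$, (5) implies $\min_{n\in J}G_n\le Ch\ln K$. A second use of (5) gives, for every $n\in J$,

$$1-s_n\le2hp_k\big(Ch\ln K+C\mu/p_k\big)=o(1)+C\kappa .$$

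This is at most $1/2$ for small $\kappa$. ∎

### C.3 Below the Threshold: Saturation by Frequent Features

Let $M\le h^2K^{-\gamma}$. Then $h\ge\sqrt MK^{\gamma/2}$ and $k>h$. Put $\xi=\frac12\sqrt{\gamma\ln K}$, so that $\Psi(\xi)=K^{-\gamma/8-o(1)}$.

**Lemma C.2.** W.h.p., at every regular iteration with $s_k\in[1/4,1/2]$, we can write $\langle\lambda_t,u_n\rangle=\ell X_n$ so that:

(a) $\ell\ge K^c/(hp_k)$.

(b) $\max_{n\le h}X_n\ge3\xi/4$ and $\max_{n\ne k}X_n\le C\ln K$.

(c) $\#\{n\le i:\ n\ne k,\ X_n\ge\xi/4\}\le iK^{-c}+\ln^4K$ for every $i\in[K]$.

*Proof.* **Case $M\le\ln^2K$.** Write $\lambda_t=\|\lambda_t\|\omega$ with $\omega$ a unit vector. Take $\ell=\|\lambda_t\|/\sqrt M$ and $X_n=\langle\omega,z_n\rangle$. Then $|X_n|\le C\ln K$, and Lemma A.2 gives (b) and (c). By (5),

$$\ell(X_k-X_1)+O(\ln K)=\frac{1-s_k}{p_k}-\frac{1-s_1}{p_1}\ge\frac1{2p_k}-\frac1{hp_k}.$$

So $\ell\ge c/(p_k\ln K)$, which implies (a).

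**Case $M>\ln^2K$.** Now $\|u_n\|=1+o(1)$ for all $n$. Let $\bar a=\tau_t^{-1}\sum_{i<t}\sigma_ia^{(i)}$, which is a probability vector. Take

$$\ell=\tau_t/\sqrt M,\qquad X_n=\sum_j\bar a_j\langle u_k-u_j,z_n\rangle .$$

By (6), $1/2\le1-s_k\le Cp_k\tau_t$. This gives (a). Since $s_k$ is nonincreasing, (7) also gives $\bar a_k=o(1)$.

*Upper bounds.* Fix $j\ne k$ and condition on $u_j,u_k$. The variables $\langle u_k-u_j,z_n\rangle$ with $n\notin\{j,k\}$ are independent centered Gaussians of variance at most $9$. For $n=j$, the variable is at most $\|u_k\|\chi_j$. Gaussian tail bounds, the Chernoff bound and a union bound over $i,j$ show that, w.h.p.:

- all these variables with $n\ne k$ are at most $C\sqrt{\ln K}$;
- for every $i$ and $j$, at most $2iK^{-c}+C\ln K$ of those with $n\le i$ exceed $\xi/8$.

The first fact gives the upper bound in (b). The term $j=k$ in $X_n$ is zero, so convexity of $x\mapsto(x-\xi/8)_+$ gives

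$$\sum_{n\le i,\,n\ne k}(X_n-\xi/8)_+\le C\sqrt{\ln K}\,\big(iK^{-c}+\ln K\big).$$

Each index counted in (c) contributes at least $\xi/8$ to the left side. This proves (c) after decreasing $c$.

*Lower bound.* Let $I=\{n\le h:\chi_n\ge\xi\}$ and $\bar z=|I|^{-1}\sum_{n\in I}z_n$. W.h.p., $|I|\ge\sqrt MK^{\gamma/4}$ and all $|\chi_n|\le2\sqrt{\ln K}$.

For $j\ne k$, split $\langle u_j,\bar z\rangle$ into components parallel and orthogonal to $z_k$. The parallel part is at most $4\ln K/\sqrt M\le4$. In the orthogonal part, the term $n=j$, if present, is at most $C\sqrt M/|I|=o(1)$. Conditionally on $z_k$, $z_j$ and all $\chi_n$, the remaining terms sum to a centered Gaussian of variance at most $C/|I|$. Hence, w.h.p., $\langle u_j,\bar z\rangle\le5$ for all $j\ne k$. It follows that

$$\frac1{|I|}\sum_{n\in I}X_n\ge(1-\bar a_k)\|u_k\|\,\xi-5\ge3\xi/4 .$$

All the events used depend only on the tasks, so the conclusions hold simultaneously for all $t$. ∎

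**Lemma C.3.** W.h.p., every regular iteration with $s_k\in[1/4,1/2]$ has $\max_n\theta_n\ge K^c$.

*Proof.* Put $\rho_n=p_n\ell$ and $\beta=b_t/\ell$. By Lemma C.2(a), $\ell\ge K^c$, and $\rho_n\ge1$ for $n\le h$. So (5) becomes

$$s_n=1+\rho_n\big(\beta-X_n+o(1)\big).$$

Positivity of $s_n$ for $n\le h$ and Lemma C.2(b) imply $\beta\ge\xi/2$.

Let $\bar\rho_n=\min\{1,\rho_n\}$ and $W=\sum_n\bar\rho_n\ge h\ge K^{\gamma/2}$. Let $B=\{n\ne k:X_n\ge\xi/4\}$. The sequence $\bar\rho_n$ is nonincreasing, so summation by parts in Lemma C.2(c) gives

$$\sum_{n\in B}\bar\rho_n\le WK^{-c}+\ln^4K\le WK^{-c_2}$$

for a constant $c_2>0$.

For $n\notin B\cup\{k\}$, we have $s_n\ge1+\bar\rho_n$, and so $\ln s_n\ge\bar\rho_n/2$.

For $n\in B$, we have $s_n\ge1-C_2\rho_n\ln K$ for a constant $C_2\ge1$. Put $D=\max\{1,\max_n\theta_n\}$. If $C_2\rho_n\ln K\le1/2$, then $\ln s_n\ge-2C_2\bar\rho_n\ln K$. Otherwise $2C_2\bar\rho_n\ln K\ge1$, and we use $\ln s_n\ge-D$. In both cases, $\ln s_n\ge-2C_2D\bar\rho_n\ln K$.

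Summing over all indices,

$$0=\sum_n\ln s_n\ge W/3-2C_2DWK^{-c_2}\ln K-\ln4 .$$

Therefore $D\ge K^{c_2/2}$. ∎

### C.4 Proof of Theorem 3.2

Lemma C.1 gives $Y\le4$ at early iterations, so Lemma A.5 proves part 1.

Lemma C.3 verifies the hypothesis of Lemma A.4 with $\varsigma=1/2$ and $D=K^c$, where we may take $c\le1$. After decreasing $c$, this proves (F) in parts 2 and 3. The lower bound on the training error follows from (3), and the limit for $N=\infty$ follows from Lemma A.6. ∎
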